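# Subspace Clustering under Arbitrary Monotone Distortions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study subspace clustering when every data point is observed through its own unknown strictly monotone function, applied entrywise. For $n$ Gaussian points near arbitrary $d$-dimensional subspaces of $\mathbb R^p$, we show that the problem has a threshold at $d=p^{1/3}$, up to logarithmic factors. Above it, a polynomial-time algorithm removes all the distortions. This holds for every arrangement of any number of subspaces, with $d$ points per subspace and noise as large as the signal. The algorithm then clusters without error under affinity conditions like those of the linear theory. Below the threshold, there are two almost orthogonal subspaces on which no method is appreciably better than guessing. For subspaces of coherence $\mu$, the threshold is $d=\sqrt\mu$.

## 1 Introduction

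In subspace clustering, one is given points near a union of unknown linear subspaces and must decide which points belong together [7]. The linear structure is often hidden by the way the data are recorded. Images of one object under varying light lie near a subspace, for example, but each photograph may have passed through a different tone curve. Yuan & Li [19] modeled such effects by attaching an unknown univariate function to every data point. We determine when these functions can be undone if they are only known to be monotone.

### 1.1 Problem Setup and Motivation

Let $S_1,\dots,S_K$ be arbitrary $d$-dimensional subspaces of $\mathbb R^p$, with orthonormal bases $\boldsymbol U_k$. We use the Gaussian form of the semi-random model [8,17,18]. Cluster $k$ has $n_k$ points, generated by

$$\boldsymbol x_i=\frac{\boldsymbol U_k\boldsymbol a_i+\nu\sqrt{d/p}\;\boldsymbol\varepsilon_i}{\sqrt{1+\nu^2}},\qquad f_i(\boldsymbol y_i)=\boldsymbol x_i. \tag{1}$$

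Here $\boldsymbol a_i$ and $\boldsymbol\varepsilon_i$ are independent standard Gaussian vectors, and $\nu\in[0,1]$ is the noise level. Only the $\boldsymbol y_i$ are observed. Each $f_i$ is strictly monotone, acts entrywise, and may be chosen by an adversary who has seen all the points. The affinity and the coherence are

$$\operatorname{aff}(S_k,S_l)=\frac{\|\boldsymbol U_k^\top\boldsymbol U_l\|_F}{\sqrt d},\qquad \mu=\frac pd\max_{k,s}(\boldsymbol U_k\boldsymbol U_k^\top)_{ss}\in[1,p/d].$$

The Sparse Additive Subspace Clustering (SASC) method of [19] restricts $f_i$ to the span of finitely many known basis functions. Its guarantee assumes an incoherence condition on the expanded observations, is informative when $p\gg n$, and excludes false links between clusters. It recovers neither the clusters exactly nor the functions $f_i$. This leaves open whether the geometric guarantees for linear subspace clustering survive nonparametric distortions.

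### 1.2 Our Contribution

We introduce **RCSC** (**R**ank-**C**alibrated **S**ubspace **C**lustering), which reads only the order of the entries of each point. Suppose that $n_k\ge d$ and

$$d\ \ge\ \sqrt\mu\cdot\operatorname{polylog}(np).$$

Since $\mu\le p/d$, this holds for *every* arrangement once $d\ge p^{1/3}\operatorname{polylog}(np)$. We prove the following.

1. RCSC recovers every $\boldsymbol x_i$, up to sign, with vanishing relative error. No separation between the subspaces is needed, and outliers are allowed (Theorem 1).
2. It recovers the inner product of every two distinct points with error $o(\sqrt d)$. This is negligible even against the typical inner product within a cluster (Theorem 2).
3. It clusters exactly. Small affinity suffices for any number of clusters of any sizes. For balanced clusters that are not too numerous, the affinity may approach one (Theorem 3).
4. The condition on $d$ is necessary up to logarithmic factors, whatever the running time (Theorem 4).

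### 1.3 Notation and Outline

**Notation.** Vectors and matrices are bold, and $x_{is}$ is entry $s$ of $\boldsymbol x_i$. Sort the coordinates in decreasing order of $\boldsymbol y_i$, breaking ties by index. Then $T_i(k)$ is the set of the first $k$ coordinates and $T_i^-(k)$ is the set of the last $k$. For $k\le p/2$, the remaining coordinates form $W_i(k)$. We call $T_i(\lfloor p/2\rfloor)$ the *upper half*. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The typical size of an entry is $b=\sqrt{d/p}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Outline.** We discuss related results in §2. The method and the theorems are in §3, and §4 concludes. All proofs are in the appendices.

## 2 Prior Work

For undistorted data, Soltanolkotabi & Candès [17] and Soltanolkotabi *et al.* [18] analyzed sparse subspace clustering [7] in terms of affinity. Heckel & Bölcskei [8] obtained comparable guarantees by thresholding inner products, and our first clustering rule is a variant of theirs. Kernel methods [13] and learned transformations [14] apply one map to all the points. The closest work to ours is SASC [19], from which we take the model. Its basis expansion permits non-monotone functions, which we do not treat.

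Recovering linear structure from orderings goes back to Kruskal & Shepard [9]. Arias-Castro *et al.* [1] proved asymptotic uniqueness results for ordinal embedding. Lyu & Fu [12] proved identifiability for a single post-nonlinear mixture, using a nonconvex criterion. Zhang *et al.* [20] cluster mixtures under coordinatewise transformations that are shared by all the points.

Normal scores [10] and quantile normalization [3] remove a monotone distortion when the target distribution is known or common to all the points. In (1), that distribution is an unknown scale mixture, and it depends on the unknown cluster.

The orderings in (1) form a mixture of correlated probit ranking models. Cherapanamjeri *et al.* [5] learn one such model from rankings of triples. Shah & Song [16] separate mixtures of ranking models through the means of pairwise comparisons. These means are uninformative here, because every untied comparison is a fair coin.

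We borrow several tools. Our concentration bounds come from the geometric Brascamp–Lieb inequality [2,4]. Step 2 of the algorithm adapts the neighborhood smoothing of Zhang *et al.* [21]. Lemma 2 conditions on a few directions to weaken correlations, an idea familiar from [6,15]. To our knowledge, that lemma and the four theorems are new.

## 3 Rank-Calibrated Subspace Clustering (RCSC)

We state the model in a more general form in §3.1, describe the algorithm in §3.2, and give its guarantees in §3.3.

### 3.1 Monotone Distortion Model

**Definition 1 (Gaussian cluster).** *A set $\mathcal C$ of at least $d$ indices is a $(d,\mu)$-cluster if the vectors $\boldsymbol x_j$, $j\in\mathcal C$, are i.i.d. $N(\boldsymbol 0,\boldsymbol\Sigma)$, independent of the remaining points, and*

$$\boldsymbol\Sigma\preceq\boldsymbol I,\qquad\operatorname{tr}\boldsymbol\Sigma=d,\qquad\sigma_s^2:=\Sigma_{ss}\le\mu d/p\quad\text{for all }s.$$

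Each cluster in (1) with $n_k\ge d$ has this form. After rescaling, so do clusters on subspaces of larger dimension. When $\nu=0$, points drawn uniformly from the unit spheres of the subspaces are also covered, because rescaling does not change an ordering.

**Identifiability.** The scale of $\boldsymbol x_i$ can be absorbed into $f_i$, and so can its sign. The algorithm begins by multiplying each $\boldsymbol y_i$ by an independent random sign. The result is an increasing function of $\pm\boldsymbol x_i$, where the signs are uniform and independent of all the points. The vectors $\pm\boldsymbol x_i$ still satisfy Definition 1. We rename them $\boldsymbol x_i$, so that $T_i(k)$ is a function of $\boldsymbol x_i$ alone.

### 3.2 Parameter Estimation and Clustering

The idea is to let one point supply a *ruler* for another. Suppose $j$ is in the cluster of $i$. Then $B=T_j(r)$ consists of coordinates of large variance, chosen independently of $\boldsymbol x_i$. The entries of $\boldsymbol x_i$ on $B$ act as marks, and the number of marks between the median and $x_{is}$ measures $x_{is}$.

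We do not know which points share the cluster of $i$. We therefore arrange that every ruler gives a valid upper estimate, and we keep the smallest estimate.

Fix an accuracy parameter $H$, and put

$$\Lambda=H^{32},\qquad\kappa=\Lambda^{-3},\qquad\eta=\Lambda^{-10},\qquad\delta=\Lambda^{-28}.$$

Steps 1–4 are run for each point $i$. If a step is undefined, the output for that point is zero.

**Step 1 (size of the ruler).** Let $\tilde v_s=1$ on the upper half of point $i$, and $\tilde v_s=-1$ elsewhere. Find the smallest power of two $r$, with $\max\{16,H^{25}p/d^2\}\le r\le p$, for which some $B=T_j(r)$ with $j\ne i$ passes two tests:

$$|B\cap W_i(k)|\le H^4r\sqrt{r/k}\qquad(1\le k\le p/2), \tag{2}$$

$$\Big|\sum_{s\in B\cap T_l(k)}\tilde v_s\Big|\le\frac{H^4r}{\sqrt d}+r\sqrt{r/p}\qquad(l\ne i,\ k\le p). \tag{3}$$

Test (2) checks that few marks fall near the center. Test (3) excludes rulers whose marks miss the center only because they form a few correlated clumps. Set $\rho=r/16$ and $z_0=\sqrt{\rho/p}$.

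**Step 2 (variances).** Let $\boldsymbol\chi_j$ be the indicator vector of $T_j(\rho)$. Let $\hat{\boldsymbol q}$ be the average of $\boldsymbol\chi_j$ over

$$\mathcal N=\{j\ne i:\ |\langle\boldsymbol\chi_i-\boldsymbol\chi_j,\boldsymbol\chi_l\rangle|\le2\delta\rho\ \text{ for all }l\notin\{i,j\}\}.$$

**Step 3 (measurement).** Put $G(q,z)=0$ for $q\le\eta$, and otherwise

$$G(q,z)=\min\{1,q/\eta-1\}\,\Big[\Phi\big(z\,\bar\Phi^{-1}(\min\{q,\tfrac12\})\big)-\tfrac12\Big].$$

Define $\hat F_l(z)=\sum_{s\in T_l(\rho)}G(\hat q_s,z)$ and $E(z)=\kappa\rho(z+z_0)$.

Let $n_l(s)$ count the elements of $T_l(\rho)$ that, in the order of point $i$, lie in the same half as $s$ and no farther from the middle than $s$. Set

$$\hat z_s=\max\big\{z\in\{0,\tfrac1p,\dots,1\}:\ \hat F_l(z)-E(z)\le n_l(s)\ \text{ for all }l\ne i\big\}. \tag{4}$$

The restored point $\hat{\boldsymbol x}_i$ is the vector $(\tilde v_s\hat z_s)_s$, rescaled to have norm $\sqrt d$.

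**Step 4 (symmetrization).** Let $k_i(u)=\#\{s:\hat x_{is}>u\}$ and $\mathcal U_i=\{u>0:k_i(u)u^2\ge d/H\}$. Set

$$\bar{\boldsymbol x}_i=\int_{\mathcal U_i}\big(\boldsymbol 1_{T_i(k_i(u))}-\boldsymbol 1_{T_i^-(k_i(u))}\big)\,du. \tag{5}$$

The integrand is piecewise constant, so this is a finite sum.

**Step 5 (clustering).** Put $L=H^{1/10}$. Link pairs of points by one of two rules, and return the connected components.

- *Rule A.* Link $i$ and $j$ if $|\langle\bar{\boldsymbol x}_i,\bar{\boldsymbol x}_j\rangle|\ge\sqrt d/20$.
- *Rule B.* Let $Q_{il}=\frac1{nd^2}\sum_{h\notin\{i,l\}}\langle\bar{\boldsymbol x}_i,\bar{\boldsymbol x}_h\rangle^2\langle\bar{\boldsymbol x}_l,\bar{\boldsymbol x}_h\rangle^2$. Link $i$ and $j$ if $|Q_{il}-Q_{jl}|\le2/\sqrt L$ for all $l\notin\{i,j\}$.

> **Algorithm 1.** Rank-Calibrated Subspace Clustering
>
> **Input:** $\boldsymbol y_1,\dots,\boldsymbol y_n$, the dimension $d$, and the parameter $H$.
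>
> 1. Multiply each point by a random sign and sort its entries.
> 2. For each $i$, compute $\hat{\boldsymbol x}_i$ by Steps 1–3 and $\bar{\boldsymbol x}_i$ by Step 4.
> 3. Form the clusters by Step 5.
>
> **Output:** the restored points and the clusters.

The algorithm does not need $K$, $\mu$ or $\nu$. It uses $O(n^3p\log p+n^2p^2)$ arithmetic operations and evaluations of $\Phi$ and its inverse.

### 3.3 Theoretical Analysis

Below, $C_0$ is a sufficiently large and $c_0$ a sufficiently small absolute constant.

**Removing the Distortions.** Our main result concerns one cluster hidden among arbitrary other points.

**Theorem 1.** *Let $\mathcal C$ be a $(d,\mu)$-cluster. Assume that $H\ge C_0\log(np)$ and*

$$d\ge\Lambda^{60}\sqrt\mu. \tag{6}$$

*Then, with probability at least $1-(np)^{-5}$, whatever the strictly monotone functions $f_1,\dots,f_n$,*

$$\|\hat{\boldsymbol x}_i-\boldsymbol x_i\|\le\sqrt d/H\qquad\text{for all }i\in\mathcal C.$$

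The proof is in Appendix A.

*Remark 1.* Since $\|\boldsymbol x_i\|\approx\sqrt d$, the relative error is about $1/H$. The pairs $(y_{is},\hat x_{is})$ thus estimate $f_i$ itself on the observed values. The number of points may be exponential in a power of $d/\sqrt\mu$.

Distinct points of one cluster have inner products of order $\sqrt d$ only. The errors permitted by Theorem 1 could overwhelm these, and Step 4 is included to prevent that.

**Theorem 2.** *Assume (6) and $L\ge C_0\log(np)$. With probability at least $1-(np)^{-5}$, any two distinct points that belong to $(d,\mu)$-clusters satisfy*

$$|\langle\bar{\boldsymbol x}_i,\bar{\boldsymbol x}_j\rangle-\langle\boldsymbol x_i,\boldsymbol x_j\rangle|\le\sqrt d/L.$$

The proof is in Appendix B.

**Exact Clustering.** Let $\operatorname{aff}_*=\max_{k\ne l}\operatorname{aff}(S_k,S_l)$ and $\omega=\min_kn_k/n$.

**Theorem 3.** *In model (1), assume (6), $L\ge C_0\log^3(np)$, and $n_k\ge d$ for all $k$. With probability at least $1-1/n$, RCSC returns exactly the true clusters in each of these cases:*

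*(a) Rule A is used and $\operatorname{aff}_*+\nu\sqrt{d/p}\le c_0/\sqrt{\log n}$.*

*(b) Rule B is used and $\omega(1-\operatorname{aff}_*^2)^2\ge65/\sqrt L$.*

The proof is in Appendix C.

*Remark 2.* Condition (a) has the same form as the conditions for undistorted data in [8,18]. It allows intersecting subspaces. In (b), $L$ can be taken to be a fixed power of $d/\sqrt\mu$. Both $K$ and $1/(1-\operatorname{aff}_*)$ may then grow as a small power of that ratio.

**A Matching Lower Bound.** The factor $\sqrt\mu$ in (6) cannot be replaced by a smaller power of $\mu$.

**Theorem 4.** *Let $d\ge2$, $4\le\mu\le p/d$ and $0<\epsilon<1$. There are two $d$-dimensional subspaces of coherence at most $\mu$, with all principal cosines equal to $\epsilon$, and an increasing piecewise linear bijection $g$, with the following property.*

*Draw $n$ noiseless points with independent uniform labels. Observe $g(\boldsymbol x_i)$ for the first subspace and $\boldsymbol x_i$ for the second. Then every clustering rule, even one that knows the subspaces and $g$, has expected error fraction at least*

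$$\frac12-\frac1d-\frac1{\sqrt n}-\frac{Cd\sqrt{\log d}}{\epsilon\sqrt\mu}.$$

The proof is in Appendix D.

*Remark 3.* Take $\mu=p/d$ and $\epsilon=c_0/\sqrt{\log n}$. These subspaces satisfy condition (a), yet clustering them is impossible when $d,n\to\infty$ and $p\gg d^3\log d\log n$.

The threshold has a simple explanation. A ruler has about $d$ effectively independent marks, spread over a range as wide as $\sqrt\mu\,b$. It resolves entries of size $b$ only if $d\gg\sqrt\mu$.

## 4 Conclusions

In the semi-random model, arbitrary point-specific monotone distortions can be removed in polynomial time, before any clustering is done. This is possible for all arrangements precisely when $d$ exceeds $p^{1/3}$, up to logarithmic factors.

The guarantees are asymptotic. The powers of the logarithm are very large, we have not optimized them, and we report no experiments. The Gaussian law of the points is used in an essential way. The optimal restoration error and the case of other laws remain open.

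## A Proof of Theorem 1

We prove three lemmas first. Call an event *likely* if it fails with probability at most $(np)^Ce^{-cH}$. We intersect only polynomially many likely events, so we assume throughout that all of them hold. A set or vector is *fixed* if it is independent of the Gaussian vector under discussion. Since $C_0$ is large, $H$ exceeds any absolute constant that appears.

**Lemma 1.** *Let $\xi_s$ be jointly Gaussian standard normal variables, and let $c_s>0$ satisfy $\operatorname{Cov}((\sqrt{c_s}\,\xi_s)_s)\preceq\boldsymbol I$. For bounded measurable functions $h_s=h_s(\xi_s)$,*

$$\log\mathbb E\,e^{\sum_sh_s}\le\sum_sc_s\log\mathbb E\,e^{h_s/c_s}. \tag{7}$$

*If $|h_s|\le Mc_s$, it is likely that*

$$\Big|\sum_s(h_s-\mathbb Eh_s)\Big|\le\Big(H\sum_s\mathbb Eh_s^2/c_s\Big)^{1/2}+HM. \tag{8}$$

*Proof.* Inequality (7) is [4, Theorem 1(i)] with exponents $1/c_s$. Apply it to $\beta h_s$ with $|\beta|\le1/M$, and use $e^y\le1+y+y^2$ for $|y|\le1$. The centered sum then has log moment generating function at most $\beta^2\sum_s\mathbb Eh_s^2/c_s$. The Chernoff bound gives (8). ∎

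Let $\boldsymbol x$ be any point of $\mathcal C$. For the analysis, order the coordinates so that $\sigma_1\ge\dots\ge\sigma_p$. For $u>0$ and $\boldsymbol w\in[0,1]^p$, put

$$N_{\boldsymbol w}(u)=\sum_sw_s\bar\Phi(u/\sigma_s),\qquad D_{\boldsymbol w}(u)=-uN_{\boldsymbol w}'(u)=\sum_sw_s\frac u{\sigma_s}\varphi(u/\sigma_s).$$

Terms with $\sigma_s=0$ vanish. We omit the subscript when $\boldsymbol w=\boldsymbol 1$. The following properties are likely.

**(P1)** $|x_s|\le\sqrt H\sigma_s$ for all $s$, and $|\|\boldsymbol x\|^2-d|\le\sqrt{Hd}$.

**(P2)** Let $A$ be a fixed set on which $\sigma_s\ge\underline\sigma$. The number $X$ of $s\in A$ with $x_s$ in a fixed interval satisfies
$$|X-\mathbb EX|\le\sqrt{H\,\mathbb EX}/\underline\sigma+H/\underline\sigma^2.$$

**(P3)** For fixed $\boldsymbol w$ and $u$, and for either sign,
$$\Big|\sum_sw_s1\{\pm x_s>u\}-N_{\boldsymbol w}(u)\Big|\le\frac{\sqrt{HD_{\boldsymbol w}(u)}}u+\frac{2H^2}{u^2}\le\frac{2\sqrt{Hd}}{u^2}.$$

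**(P4)** If $k\sigma_k^2\ge d/\Lambda$, then $N(\sigma_k)>k/8$. Moreover, more than $k/8$ entries exceed $\sigma_k$, and more than $k/8$ lie below $-\sigma_k$.

**(P5)** Put $b_0=b\Lambda^{-5}$. Entries in the upper half are at least $-b_0$, and the other entries are at most $b_0$.

Property (P1) is standard, and (P2) is (8) with $c_s=\sigma_s^2$.

For (P3), write $\theta=u/\sigma_s$. Apply (8) to the coordinates with $\theta\le\sqrt H$, using $\theta\bar\Phi(\theta)\le\varphi(\theta)$. The other coordinates contribute nothing to the count, by (P1), and at most $u^{-2}$ to its mean. Finally, $\theta^3\varphi(\theta)\le1$ gives $D(u)\le d/u^2$.

Property (P4) follows from (P3) and $\bar\Phi(1)>0.15$. For (P5), at least half of the $\sigma_s$ are at most $\sqrt2b$, so $N(b_0)\le p/2-cp\Lambda^{-5}$. The deviation in (P3) at $u=b_0$ is at most $p\Lambda^{-19}$.

The next lemma justifies test (3). It says that a Gaussian vector cannot leave a gap around zero unless its signs are strongly correlated. It makes no assumption on the correlation matrix.

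**Lemma 2.** *Let $\boldsymbol\xi\sim N(\boldsymbol 0,\boldsymbol R)$ have at most $p$ coordinates, all of variance one. Put $\boldsymbol v=\operatorname{sign}\boldsymbol\xi$ and $\Gamma=\boldsymbol v^\top\boldsymbol R\boldsymbol v$. Fix a nonempty set $A$ of coordinates and $\beta\in(0,1]$. It is likely that at least one of the following holds:*

*(a) at least $\beta|A|/H$ indices in $A$ have $|\xi_s|\le\beta$;*

*(b) at least half of the indices in $A$ have $|\xi_s|\le H^4\Gamma/(\beta|A|^2)$.*

*Proof.* Write $\xi_s=\langle\boldsymbol e_s,\boldsymbol g\rangle$, with unit vectors $\boldsymbol e_s$ and a standard Gaussian vector $\boldsymbol g$. Put $\lambda=\beta|A|/H^3$. Choose a subspace $V$ that minimizes

$$\sum_s\|P_{V^\perp}\boldsymbol e_s\|+\lambda\dim V,$$

where $P$ denotes orthogonal projection. Define

$$k=\dim V,\quad\tau_s=\|P_{V^\perp}\boldsymbol e_s\|,\quad m_s=\langle\boldsymbol e_s,P_V\boldsymbol g\rangle,\quad J_s=\sqrt{\tau_s^2+m_s^2}-\tau_s,\quad J=\sum_sJ_s.$$

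For $\tau_s>0$, let $\boldsymbol e_s'=P_{V^\perp}\boldsymbol e_s/\tau_s$. Adding a unit vector $\boldsymbol e\perp V$ to $V$ lowers $\tau_s$ by at least $\tau_s\langle\boldsymbol e_s',\boldsymbol e\rangle^2/2$. Minimality therefore gives $\sum_s\tau_s\boldsymbol e_s'\boldsymbol e_s'^\top\preceq2\lambda\boldsymbol I$. So, conditionally on $P_V\boldsymbol g$, Lemma 1 applies with $c_s=\tau_s/(2\lambda)$.

Removing a subspace $V'\subseteq V$ gives, again by minimality,

$$\sum_s\Big(\sqrt{\tau_s^2+\|P_{V'}\boldsymbol e_s\|^2}-\tau_s\Big)\ge\lambda\dim V'. \tag{9}$$

*First, it is likely that $k\le24H+200J/\lambda$.* We may assume $k>24H$. The set $\mathcal K=\{J\le\lambda k/200\}\subseteq V$ is convex and symmetric. Suppose that its Gaussian measure is at least $e^{-H}$.

The Gaussian law conditioned on $\mathcal K$ is then centered and log-concave, and has relative entropy at most $H$. Gaussians maximize entropy for a given covariance. Hence the eigenvalues $\gamma_j$ of its covariance satisfy

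$$\tfrac12\sum_j(\gamma_j-1-\log\gamma_j)\le H.$$

At most $12H$ of them are below $1/2$. The covariance therefore dominates $\frac12P_{V'}$ for some $V'$ of dimension at least $k/2$.

A log-concave density on the line is bounded by the reciprocal of its standard deviation [11, Lemma 5.5]. Thus $m_s^2\ge\|P_{V'}\boldsymbol e_s\|^2/32$ with conditional probability at least $1/2$. By (9) and the concavity of $y\mapsto\sqrt{\tau_s^2+y}-\tau_s$, we get $\mathbb E[J\mid\mathcal K]\ge\lambda k/128$. This contradicts the definition of $\mathcal K$.

*Second, it is likely that $\sum_sv_sm_s\ge cJ-8\lambda H$.* Condition on $P_V\boldsymbol g$. If $\tau_s=0$, then $v_sm_s=J_s$. Otherwise put $z=|m_s|/\tau_s$. Since $\varphi/\bar\Phi\ge1/2$ on $[0,\infty)$, we have $\Phi(z)\ge e^{z/2}\bar\Phi(z)$. Hence

$$\mathbb E\,e^{-v_sm_s/(4\tau_s)}=\Phi(z)e^{-z/4}+\bar\Phi(z)e^{z/4}\le\frac1{\cosh(z/4)}\le e^{-cJ_s/\tau_s}.$$

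The claim follows from (7), with $h_s=-v_sm_s/(8\lambda)$, and Markov's inequality.

On the other hand, it is likely that

$$\sum_sv_sm_s=\Big\langle\sum_sv_s\boldsymbol e_s,P_V\boldsymbol g\Big\rangle\le\sqrt{2\Gamma(k+H)}.$$

Combining this with the two claims gives

$$J\le C(\Gamma/\lambda+\lambda H). \tag{10}$$

It is also likely that $|\xi_s-m_s|\le\sqrt H\tau_s$ for all $s$. Split $A$ into three sets determined by $P_V\boldsymbol g$:

$$A_1=\Big\{|m_s|\le\tau_s,\ \tau_s\ge\tfrac\beta{2\sqrt H}\Big\},\quad A_2=\Big\{|m_s|\le\tau_s<\tfrac\beta{2\sqrt H}\Big\},\quad A_3=\{|m_s|>\tau_s\}.$$

Suppose $|A_1|\ge|A|/8$. On $A_1$, the function $h_s=\tau_s1\{|\xi_s|\le\beta\}$ has conditional mean at least $c\min\{\tau_s,\beta\}\ge c\beta/\sqrt H$. Let $\bar h$ be the sum of these means. The deviation in (8) is at most $\sqrt{2\lambda H\bar h}+2\lambda H\le\bar h/2$. Since $\tau_s\le1$, (a) follows.

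If $|A_2|\ge|A|/8$, then (a) holds because $|\xi_s|\le\beta$ on $A_2$.

Otherwise $|A_3|\ge3|A|/4$. On $A_3$ we have $|\xi_s|\le2\sqrt H|m_s|\le5\sqrt HJ_s$. At most $|A|/4$ indices have $J_s>4J/|A|$. By (10), at least half of $A$ satisfies

$$|\xi_s|\le\frac{20\sqrt HJ}{|A|}\le\max\Big\{\beta,\ \frac{H^4\Gamma}{\beta|A|^2}\Big\}.$$

This gives (a) or (b). ∎

Now fix $i\in\mathcal C$ and write $\boldsymbol x=\boldsymbol x_i$. Let $r_0$ be the smallest power of two with $r_0\sigma_{r_0}^2\ge d/H^5$. Summing over dyadic blocks shows that $r_0$ exists and that

$$\sum_{s<r_0}\sigma_s^2\le d/H^4. \tag{11}$$

**Lemma 3.** *It is likely that Step 1 returns $r\le r_0/8$ with $r\sigma_{r/2}^2\ge d/H^{30}$.*

*Proof.* *The value $r=r_0/8$ is accepted.* We have $r_0\ge\max\{d,p/\mu\}/H^5$, so by (6) this value lies in the range searched. Take $j\in\mathcal C\setminus\{i\}$ and $B=T_j(r)$. By (P4) and (P1) for $\boldsymbol x_j$, every $s\in B$ has

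$$\sigma_s\ge\underline\sigma:=\sqrt{d/(8rH^6)}.$$

Since $1/d\le H^{-12}\sqrt{r/p}$, property (P2) gives, for fixed $u$,

$$\#\{s\in B:|x_s|\le u\}\le6H^3ur\sqrt{r/d}+16H^{-5}r\sqrt{r/p}.$$

Entries in $W_i(k)$ have $|x_s|\le\sqrt{2d/k}$, by (P1). This proves (2).

Taking $u=b_0$ and using (P5) shows that $\tilde v_s\ne\operatorname{sign}x_s$ for at most $\frac12r\sqrt{r/p}$ indices in $B$. By (8), the sum of $\operatorname{sign}x_s$ over the fixed set $B\cap T_l(k)$ has absolute value at most $\sqrt{Hr}/\underline\sigma+H/\underline\sigma^2\le H^4r/\sqrt d$. This proves (3).

*No $r\le r_0/8$ with $r\sigma_{r/2}^2<d/H^{30}$ is accepted.* Fix such an $r$ in the range searched, and any $j\ne i$. Condition on $\boldsymbol x_j$, and suppose that $B=T_j(r)$ passes both tests. Put

$$u=\sigma_{r_0},\qquad w=\frac{ru}{H^8\sigma_{r/2}}.$$

Note that $bH^{-5/2}\le u\le\sigma_{r/2}$. By (P4), $\{s:|x_s|\le u\}\subseteq W_i(r_0/8)$. Test (2) therefore gives

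$$\#\{s\in B:|x_s|\le u\}\le H^4r\sqrt{8r/r_0}\le w. \tag{12}$$

In particular, $r\sqrt{r/p}\le w$.

Let $B'=\{s\in B:\sigma_s\ge u/\sqrt H\}$. By (P1), all of $B\setminus B'$ is counted in (12). On $B'$, put $\xi_s=x_s/\sigma_s$, and define $\boldsymbol v$ and $\Gamma$ as in Lemma 2.

We first bound $\Gamma$. For $l\in\mathcal C\setminus\{i,j\}$, let $Z_l=\sum_{s\in B'}v_s\operatorname{sign}x_{ls}$. The positive entries of $\boldsymbol x_l$ form a set $T_l(k)$. Apply (3) to this set and to $T_l(p)$. With (12) and (P5), we obtain

$$|Z_l|\le3H^4r/\sqrt d+5w.$$

Given $\boldsymbol x$, the $Z_l$ are i.i.d. and bounded by $r$, and

$$\mathbb E\Big[Z_l\sum_{s\in B'}v_sx_{ls}/\sigma_s\Big]=\sqrt{2/\pi}\;\Gamma.$$

The sum inside the expectation has variance $\Gamma$, so Cauchy–Schwarz gives $\mathbb EZ_l^2\ge2\Gamma/\pi$. Hence $\mathbb P(Z_l^2\ge\Gamma/4)\ge\Gamma/(3r^2)$. There are at least $d-2$ choices of $l$. It is therefore likely that $\Gamma\le Hr^2/d$ or $\max_lZ_l^2\ge\Gamma/4$. In both cases,

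$$\Gamma\le C(H^8r^2/d+w^2). \tag{13}$$

At least $r/4$ indices of $B'$ have $\sigma_s\le\sigma_{r/2}$. Their standard deviations fall in $O(\log p)$ dyadic ranges. The most populous range gives a set $A$, determined by $B$, and a number $\sigma\le\sigma_{r/2}$ with

$$|A|\ge r/H,\qquad\sigma/2\le\sigma_s\le\sigma\ \text{ on }A.$$

Apply Lemma 2 with $\beta=\min\{1,u/\sigma\}$. We have $w\le\beta r/H^8$, and $|\xi_s|\le\beta$ implies $|x_s|\le u$ on $A$. So (12) excludes alternative (a). By (b) and (13), half of $A$ satisfies

$$|\xi_s|\le\zeta:=\frac{CH^{14}}{\beta d}+\frac{C\beta}{H^{10}}.$$

Since $|A|/2>w$, inequality (12) forces $\zeta>\beta$. It follows that

$$\beta<\zeta\le\frac{H^{15}}{\beta d}.$$

Thus $\beta=u/\sigma$ and $\sigma^2\ge u^2d/H^{15}$. The lower bound on $r$ in Step 1 now gives

$$|A|\sigma^2\ge\frac{rd^2}{pH^{21}}\ge H^4.$$

Since $\mathbb P(|\xi_s|>1/2)>0.6$, inequality (8) with $c_s=\sigma_s^2$ shows that more than half of $A$ has $|\xi_s|>1/2$. Hence $\zeta>1/2$.

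But $\sigma\le\sqrt\mu\,b$ gives $\beta\ge H^{-5/2}\mu^{-1/2}$. So $\zeta\le H^{18}\sqrt\mu/d<1/2$ by (6), a contradiction. ∎

*Proof (of Theorem 1).* It suffices to analyze Steps 2 and 3 for each fixed $r$ that satisfies the conclusion of Lemma 3.

By (P4), there is $t>\sigma_{r/2}$ with $N(t)=\rho$. Put $\theta_s=t/\sigma_s$ and $q_s=\bar\Phi(\theta_s)$. Lemma 3, Chebyshev's inequality and (6) give

$$\frac d\Lambda\le\rho t^2\le d,\qquad z_0\le\frac bt\le\sqrt\Lambda\,z_0,\qquad\frac1d\le\Lambda^{-59}z_0. \tag{14}$$

The last inequality uses $r\ge p/(\mu H^{30})$. For $j\in\mathcal C$, properties (P4) and (P1) also give

$$\theta_s\le\sqrt H\,t/\sigma_{r/2}\le\sqrt\Lambda\qquad\text{on }T_j(\rho). \tag{15}$$

*Analysis of Step 2.* For $j\in\mathcal C$, the sets $T_j(\rho)$ and $\{s:x_{js}>t\}$ are nested. Applying (P3) twice shows that, for fixed $\boldsymbol w\in[0,1]^p$,

$$|\langle\boldsymbol\chi_j-\boldsymbol q,\boldsymbol w\rangle|\le4\sqrt{Hd}/t^2\le\delta\rho. \tag{16}$$

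Hence $\mathcal C\setminus\{i\}\subseteq\mathcal N$.

For any $j\in\mathcal N$ and $l\notin\{i,j\}$, we get $|\langle\boldsymbol\chi_j-\boldsymbol q,\boldsymbol\chi_l\rangle|\le3\delta\rho$. Choose $l\in\mathcal C$, and apply (16) to point $l$ with $\boldsymbol w=\boldsymbol\chi_j$ and with $\boldsymbol w=\boldsymbol q$. This gives $|\langle\boldsymbol\chi_j-\boldsymbol q,\boldsymbol q\rangle|\le5\delta\rho$.

So $\langle\boldsymbol\chi_j-\boldsymbol q,\boldsymbol\chi_{j'}-\boldsymbol q\rangle\le8\delta\rho$ for distinct $j,j'\in\mathcal N$. Also $\|\boldsymbol\chi_j-\boldsymbol q\|^2\le2\rho$. Averaging yields

$$\|\hat{\boldsymbol q}-\boldsymbol q\|^2\le8\delta\rho+\frac{2\rho}{d-1}\le9\delta\rho. \tag{17}$$

*Analysis of Step 3.* Define $F_l$ like $\hat F_l$, with $\boldsymbol q$ in place of $\hat{\boldsymbol q}$. We need three estimates, valid at every grid point $z$.

**(i)** *For all $l$, $|\hat F_l(z)-F_l(z)|\le E(z)/4$.* Differentiation shows that $G(\cdot,z)$ is Lipschitz with constant $Hz/\eta$. By (17) and Cauchy–Schwarz, the difference is at most $3H\Lambda^{-4}\rho z$.

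**(ii)** *Let $A$ be fixed, with $|A|\le\rho$ and $\theta_s\le\sqrt\Lambda$ on $A$. The number of $s\in A$ with $x_s\in(b_0,zt)$, and the number with $x_s\in[-b_0,zt]$, are both within $E(z)/4$ of $\sum_{s\in A}(\Phi(z\theta_s)-\frac12)$.*

By (14), moving an endpoint by $b_0$ changes the mean by at most $\Lambda^{-4}\rho z_0$. The mean is at most $\sqrt\Lambda\,\rho(z+z_0)$. Now apply (P2) with $\underline\sigma=t/\sqrt\Lambda$, for which $H/\underline\sigma^2\le\Lambda^{-56}\rho z_0$.

**(iii)** *For $l\in\mathcal C\setminus\{i\}$,*

$$\sum_{s\in T_l(\rho)}\big(\Phi(z\theta_s)-\tfrac12\big)\le F_l(z)+\frac{E(z)}4,\qquad F_l'\ge c\rho\Lambda^{-5/2}\ \text{ on }[0,1].$$

Indeed, $\sqrt{q_s}\le C/\theta_s^2$ and $\sum_s\theta_s^{-2}=d/t^2\le\Lambda\rho$. So, for every $y>0$,

$$\sum_{q_s\le y}q_s\le C\sqrt y\,\Lambda\rho,\qquad\sum_{\theta_s\le y}q_s\le y^2\Lambda\rho.$$

By (16), at most $C\Lambda^{-4}\rho$ indices of $T_l(\rho)$ have $q_s\le2\eta$. By (15), each contributes at most $z\sqrt\Lambda$. This proves the first bound.

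Likewise, at least $\rho/2$ indices of $T_l(\rho)$ have $\theta_s\ge c\Lambda^{-1/2}$ and $q_s\ge c\Lambda^{-2}$. Each contributes at least $\theta_s\varphi(\theta_s)\ge c\Lambda^{-5/2}$ to $F_l'$. This proves the second bound.

Now let $s$ be in the upper half, and put $z^*=\min\{1,(x_s)_+/t\}$.

Take a grid point $z$ with $0<z\le z^*$, and *any* $l\ne i$. By (P5), $n_l(s)$ counts every index of $T_l(\rho)$ whose entry lies in $(b_0,zt)$. Apply (ii) to $A=\{s'\in T_l(\rho):q_{s'}>\eta\}$, and then (i). This gives $n_l(s)\ge\hat F_l(z)-E(z)$, so $z$ is feasible in (4). Zero is always feasible. Therefore $\hat z_s\ge z^*-1/p$.

For the reverse bound, assume $z^*<1$. Let $z'$ be the smallest grid point with $z'\ge z^*$, and take $l\in\mathcal C\setminus\{i\}$. Every entry counted by $n_l(s)$ lies in $[-b_0,z't]$. By (15), (ii) and (iii),

$$n_l(s)\le F_l(z')+E(z')/2.$$

If $\hat z_s>z'$, feasibility and (i) give $F_l(\hat z_s)-F_l(z')\le2E(\hat z_s)$. The slope bound in (iii) then gives $\hat z_s-z'\le C\Lambda^{-1/2}(\hat z_s+z_0)$. Altogether,

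$$|\hat z_s-z^*|\le H^{-3}(z^*+z_0).$$

The lower half is symmetric. By (14) and (P5), $t\tilde v_s\hat z_s$ is therefore within $H^{-3}(|x_s|+2b)$ of $x_s$ clipped to $[-t,t]$.

By (P3), at most $3\rho<r_0$ entries are clipped. By (P1) and (11), their squares sum to at most $d/H^3$. Hence

$$\|(t\tilde v_s\hat z_s)_s-\boldsymbol x\|\le2H^{-3/2}\sqrt d.$$

Rescaling to norm $\sqrt d$ and using (P1) gives $\|\hat{\boldsymbol x}_i-\boldsymbol x\|\le\sqrt d/H$. ∎

## B Proof of Theorem 2

In this appendix we use the word *likely*, and properties (P1) and (P3), with $L$ in place of $H$. Put $\alpha=H^{-1/2}=L^{-5}$. We drop the index of the point when only one point is involved.

**Lemma 4.** *(a) For all $u>0$, $D(u)\ge c\,N(u)^{3/2}u/\sqrt d$.*

*(b) Let $k$ be an integer with $N(t)=k$ and $kt^2\ge\alpha^2d/16$. For a fixed set $A$, it is likely that*

$$\big||A\cap T(k)|-|A\cap T^-(k)|\big|\le CL\sqrt{|A|}/t.$$

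*Proof.* (a) Put $\theta_0^2=N(u)u^2/d$. At most $N(u)$ coordinates have $u/\sigma_s\le\theta_0$, and they contribute at most half of $N(u)$. For the other coordinates, use $\theta\varphi(\theta)\ge\theta_0\bar\Phi(\theta)/2$.

(b) The claim is trivial if $|A|\le L^2/t^2$, so assume otherwise. Write $D=D(t)$. Part (a) gives $t^2D\ge c\alpha^3d\ge L^{10}$. Also $t\le\sqrt L$, because $N(t)\ge1$, so $D\ge L^9$. Put

$$\gamma=\frac L{t\sqrt D}\le L^{-4},\qquad t_\pm=(1\pm\gamma)t.$$

On $[t_-,t_+]$, the terms of $D(\cdot)$ with $t/\sigma_s\le\sqrt L$ change by a factor of at most two. The other terms sum to at most one. Hence $D/3\le D(u)\le3D$ on this interval.

It follows that $|N(t_\pm)-k|\ge\gamma D/4$, which exceeds the deviation in (P3). Therefore

$$\{s:x_s>t_+\}\subseteq T(k)\subseteq\{s:x_s>t_-\},$$

and likewise for $T^-(k)$ and $-\boldsymbol x$. Apply (P3) with $\boldsymbol w=\boldsymbol 1_A$. The quantity to be bounded is at most

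$$\sum_{s\in A}\mathbb P(t_-<x_s\le t_+)+CL\sqrt{|A|}/t.$$

Each of these probabilities is at most $C\gamma$, and their sum over all coordinates is at most $C\gamma D$. By Cauchy–Schwarz, the sum over $A$ is at most $C\gamma\sqrt{D|A|}=CL\sqrt{|A|}/t$. ∎

*Proof (of Theorem 2).* By Appendix A, it is likely that $\|\hat{\boldsymbol x}-\boldsymbol x\|\le\alpha^2\sqrt d$. The set $\mathcal U$ lies in $I=[\alpha b,\sqrt d]$, and $\int_Idu/u\le L$.

Let $\hat N^\pm(u)=\#\{s:\pm x_s>u\}$. Apply (P3) on a geometric grid of ratio $1+1/d$, and interpolate by monotonicity. This gives

$$|\hat N^\pm(u)-N(u)|\le3\sqrt{Ld}/u^2\qquad(\alpha b/2\le u\le\sqrt d). \tag{18}$$

*Sums over fixed sets.* Let $u\in\mathcal U$ and $k=k(u)$. At most $4\alpha^4d/u^2\le4\alpha^2k$ entries have $|\hat x_s-x_s|\ge u/2$. So (18) gives $N(u/2)\ge(1-5\alpha^2)k$.

By Lemma 4(a), $D\ge c\alpha k$ on $[u/4,u/2]$. Hence $N(u/4)\ge k$, and the solution of $N(t)=k$ has $t\ge u/4$. Thus Lemma 4(b), which we invoke for every eligible $k$, applies to each integrand in (5). Integrating gives, for any fixed $A$,

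$$\Big|\sum_{s\in A}\bar x_s\Big|\le CL^2\sqrt{|A|}. \tag{19}$$

The same bound holds for $\boldsymbol x$, since $\boldsymbol\Sigma\preceq\boldsymbol I$.

*Decomposition of the error.* By (P1),

$$\boldsymbol x=\int_0^{\sqrt d}\big(\boldsymbol 1_{T(\hat N^+(u))}-\boldsymbol 1_{T^-(\hat N^-(u))}\big)\,du.$$

So $\bar{\boldsymbol x}-\boldsymbol x$ is an integral of signed indicators of intervals in the order of $\boldsymbol x$. For each $u$ there are two such intervals, of sizes

$$\ell^\pm(u)=|k(u)1_{\mathcal U}(u)-\hat N^\pm(u)|.$$

On $I$, (18) and the definition of $\mathcal U$ give $\ell^\pm\le|k-\hat N^+|+2\alpha^2d/u^2$. Moreover,

$$\int_0^\infty u\,|k-\hat N^+|\,du\le\frac12\sum_s\big|(\hat x_s)_+^2-(x_s)_+^2\big|\le2\alpha^2d.$$

Use Cauchy–Schwarz on $I$, and $\ell^\pm\le p$ below $I$. This yields

$$\int_0^{\sqrt d}\sqrt{\ell^\pm(u)}\,du\le CL\alpha\sqrt d. \tag{20}$$

Finally, write

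$$\langle\bar{\boldsymbol x}_i,\bar{\boldsymbol x}_j\rangle-\langle\boldsymbol x_i,\boldsymbol x_j\rangle=\langle\bar{\boldsymbol x}_i-\boldsymbol x_i,\bar{\boldsymbol x}_j\rangle+\langle\boldsymbol x_i,\bar{\boldsymbol x}_j-\boldsymbol x_j\rangle.$$

The order of one point has at most $p^2$ intervals, and they are fixed sets for the other point. By (19) and (20), each term is at most $CL^3\alpha\sqrt d\le\sqrt d/(2L)$ in absolute value. ∎

## C Proof of Theorem 3

Let $\boldsymbol\Sigma_k$ be the covariance of cluster $k$, and let $k(i)$ be the cluster of point $i$. Then

$$A_{km}:=\frac{\operatorname{tr}(\boldsymbol\Sigma_k\boldsymbol\Sigma_m)}d=\frac{\operatorname{aff}(S_k,S_m)^2+(2\nu^2+\nu^4)d/p}{(1+\nu^2)^2}\le1.$$

Standard bounds for Gaussian quadratic forms show that, with probability at least $1-n^{-2}$, for all $i\ne j$ and all $m$,

$$|\langle\boldsymbol x_i,\boldsymbol x_j\rangle|\le C\sqrt{dA_{k(i)k(j)}\log n}+C\log n,\qquad\Big|\frac{\boldsymbol x_i^\top\boldsymbol\Sigma_m\boldsymbol x_i}d-A_{k(i)m}\Big|\le\sqrt{L/d}. \tag{21}$$

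**(a)** For points in different clusters, (21) gives $|\langle\boldsymbol x_i,\boldsymbol x_j\rangle|\le\sqrt d/100$. By Theorem 2, they are not linked.

Now condition on two points $i,j$ of one cluster. Since $A_{kk}\ge1/4$, the inner product of either with a third point of the cluster is Gaussian with variance at least $d/5$. With probability at least $1/2$, both inner products exceed $\sqrt d/10$ in absolute value. There are at least $d-2$ independent third points. Outside an event of probability $n^22^{2-d}$, Theorem 2 therefore gives every such pair a common neighbor. So the components are the clusters.

**(b)** Put $\ell=C\log(np)$, and let $\boldsymbol c_k=(\sqrt{n_m/n}\,A_{km})_{m\le K}$. By (21) and Theorem 2, replacing the $\bar{\boldsymbol x}$'s by the $\boldsymbol x$'s changes $Q_{il}$ by at most $C\ell^{3/2}/L$.

Given $\boldsymbol x_i$ and $\boldsymbol x_l$, the terms $d^{-2}\langle\boldsymbol x_i,\boldsymbol x_h\rangle^2\langle\boldsymbol x_l,\boldsymbol x_h\rangle^2$ are independent. For $h$ in cluster $m$, the mean is

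$$d^{-2}\big[(\boldsymbol x_i^\top\boldsymbol\Sigma_m\boldsymbol x_i)(\boldsymbol x_l^\top\boldsymbol\Sigma_m\boldsymbol x_l)+2(\boldsymbol x_i^\top\boldsymbol\Sigma_m\boldsymbol x_l)^2\big]=A_{k(i)m}A_{k(l)m}+O\big(\sqrt{L/d}\big).$$

Here we used (21) and the likely bound $|\boldsymbol x_i^\top\boldsymbol\Sigma_m\boldsymbol x_l|\le\sqrt{Ld}$.

Cap each term at $\ell^2$. This changes no term on the event (21), and it changes each mean by at most $1/(np)$. Hoeffding's inequality bounds all the fluctuations by $C\ell^{5/2}/\sqrt n$, with probability at least $1-n^{-2}$. Since $n\ge d$ and $L\ge C_0\log^3(np)$, we obtain

$$|Q_{il}-\langle\boldsymbol c_{k(i)},\boldsymbol c_{k(l)}\rangle|\le1/\sqrt L\qquad\text{for all }i\ne l.$$

Points of the same cluster are therefore linked.

Suppose instead that $k=k(i)$ and $m=k(j)$ differ, and put $\Delta=1-\operatorname{aff}_*^2$. Both $A_{kk}-A_{km}$ and $A_{mm}-A_{km}$ are at least $\Delta/4$. Hence $\|\boldsymbol c_k-\boldsymbol c_m\|^2\ge\omega\Delta^2/8$. For a point $l$ in one of these two clusters,

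$$|Q_{il}-Q_{jl}|\ge\frac{\omega\Delta^2}{16}-\frac2{\sqrt L}>\frac2{\sqrt L}.$$

So $i$ and $j$ are not linked. ∎

## D Proof of Theorem 4

Choose $\phi\in(0,\pi/4)$ with $\sin2\phi=\epsilon$. Put $m_1=\lceil p/(d\mu)\rceil$ and $m_2=\lfloor p/(2d)\rfloor$. Then

$$d(m_1+m_2)\le p,\qquad m_2/m_1\ge\mu/8,\qquad\max\{1/m_1,1/m_2\}\le\mu d/p.$$

Give the $d$ columns of $\boldsymbol U_1$ disjoint supports. Each column has $m_1$ entries equal to $\cos\phi/\sqrt{m_1}$ and $m_2$ entries equal to $\sin\phi/\sqrt{m_2}$. Define $\boldsymbol U_2$ on the same supports, with sine and cosine exchanged. Both matrices have orthonormal columns and coherence at most $\mu$, and $\boldsymbol U_1^\top\boldsymbol U_2=\epsilon\boldsymbol I$.

Put $M=2\sqrt{\log d}$ and $R=\tan\phi\,\sqrt{m_2/m_1}\ge c\epsilon\sqrt\mu$. Set

$$u_1=\frac{M\sin\phi}{\sqrt{m_2}},\qquad u_2=\frac{2M\cos\phi}{R\sqrt{m_1}}=2u_1\cot^2\phi>u_1.$$

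Let $g$ be the odd function with $g(u)=u\cot\phi$ on $[0,u_1]$ and $g(u)=u\tan\phi$ on $[u_2,\infty)$, interpolated linearly in between. It is increasing, because $g(u_2)=2g(u_1)$.

Call $\boldsymbol a\in\mathbb R^d$ *good* if $2M/R\le|a_j|\le M$ for all $j$. For good $\boldsymbol a$, the entries of $\boldsymbol U_1\boldsymbol a$ of the first kind have absolute value at least $u_2$. Those of the second kind have absolute value at most $u_1$. Hence

$$g(\boldsymbol U_1\boldsymbol a)=\boldsymbol U_2\boldsymbol a.$$

A standard Gaussian vector fails to be good with probability at most $2/d+2dM/R$.

Condition on all the $\boldsymbol a_i$, and on the labels of the points that are not good. The observations are then determined, while the labels of the $n'$ good points remain independent fair coins. Even after the better matching of cluster names, any rule makes at least $n'/2-\sqrt{n'}/2$ errors in expectation. Averaging over $n'$ gives the bound. ∎
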